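# An Exact Condition for Averaging μ-Dependent Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Bucklew and Sethares proved that a recursive algorithm with stationary ergodic disturbances, and with an update depending on the stepsize μ, follows an ordinary differential equation (ODE) if its drift converges uniformly to a bounded continuous function. This paper replaces that hypothesis by an approximate difference-of-convex condition on the fluctuating part of the drift. The drift need not converge, and its limit may be discontinuous. Under a compactness condition that is automatic for countable alphabets, we determine, for each disturbance process, exactly which bounded fluctuations average out in every algorithm. In particular, the Lipschitz constant of the drift may grow like $\mu^{-1/2}$ but in general no faster, and a jump may be smoothed over a width $c_\mu$ exactly when $c_\mu/\mu\to\infty$. The results apply to Kiefer–Wolfowitz covering algorithms with correlated samples.**

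## I. Introduction

An adaptive algorithm with a small stepsize $\mu$ is usually analyzed by averaging its update over the data. If the update contains a finite difference or a smoothing width that is tuned to $\mu$, the drift becomes steeper as $\mu$ decreases. This raises the following question:

> How irregular in the parameter may a μ-dependent drift be, if ergodic disturbances are still to average out?

The algorithms in question can be written as

$$W_{k+1}=W_k+\mu\{\overline G(W_k,\mu)+g(W_k,Y_k,\mu)+\text{martingale difference}\}, \tag{1}$$

where $\{Y_k\}$ is stationary and ergodic. We call $\overline G$ the *mean field*, and we call $g$, which has mean zero for each fixed parameter, the *fluctuation*. In their study of the covering problem, Bucklew and Sethares [1, Theorem 1] showed that (1) follows the averaged ODE when $\overline G+g$ converges uniformly to a bounded continuous function. Some regularity is needed, since the fine position of $W_k$ can record past disturbances and thereby become correlated with $Y_k$.

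This paper identifies the required regularity. Roughly, $\mu g$ must be within a small multiple of $\mu$ of a difference of two semiconvex functions of small slope. Theorem 1 proves averaging under this condition and contains the theorem of [1]. Theorem 2 gives a necessary and sufficient version for each fixed disturbance process. Necessity refers to the class of all algorithms with a given fluctuation; an individual algorithm may average for reasons of its own.

Earlier work falls into two groups. The first obtains an ODE from continuity that is uniform in the stepsize, either pointwise or in a mean sense. It includes [2], the general theory of Kushner and Yin [3, Ch. 8], and the treatments of discontinuous updates in [4] and [5]. Parts of that theory allow state-dependent disturbances, which are not considered here.

The second group obtains differential inclusions. Roth and Sandholm [6] and Bianchi, Hachem, and Salim [7] treat fixed stepsizes without a correlated disturbance, and [7] allows discontinuous μ-dependent drifts. For decreasing stepsizes, Nguyen and Yin [8] allow correlated noise, but the discontinuous part of the update must stay close to a set that does not depend on the noise. Yaji and Bhatnagar [9] let this set depend on Markov noise and then average the sets. Our inclusion averages first and convexifies afterwards, and can be strictly smaller (Section IV-A). We know of no earlier necessary and sufficient regularity condition for (1).

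The connection between martingales and differences of convex functions is not ours. The closest result is that of Kalton, Konyagin, and Veselý [10, Lemma 2.4], who characterize a fixed delta-convex function by its conditional variation along martingales. Our Lemmas 1 and 3 adapt their argument, which is in the style of Burkholder, to μ-dependent functions and to processes with drift. Uniform approximation by delta-convex functions is studied in [11]. Replacing a disturbance by its prediction from the past is a standard device [3], and the mechanism of our counterexamples is known in physics as a ratchet [12].

Section II introduces three test algorithms. Section III states the results, Section IV applies them, and Section V concludes. The proofs are in the Appendix.

## II. Candidate Algorithms

The first algorithm is the Kiefer–Wolfowitz covering algorithm of [1, Sec. IV-E]. A target $\mathcal T\subset[0,1]^2$ is to be covered by finitely many boxes of fixed size, whose centers form the parameter $w$. All rectangles have sides parallel to the axes. Let $\chi_i$ be the indicator of box $i$, and let $\chi_{il}^\pm$ be the indicators of its translates by $\pm c_\mu$ along axis $l$, where $c_\mu\to0$. Given a sample $x$, coordinate $l$ of center $i$ is increased by $\mu$ times

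$$\Big(I_{\mathcal T}(x)-\sum_j\chi_j(x)\Big)\frac{\chi_{il}^+(x)-\chi_{il}^-(x)}{2c_\mu}. \tag{2}$$

In [1] the samples are independent and $c_\mu=\sqrt\mu$. Suppose instead that the image is stored as finitely many rectangular tiles, and that the $k$th sample is uniform on tile $Y_k$. The schedule $\{Y_k\}$ may be any stationary ergodic sequence that visits the tiles in proportion to their areas. A raster scan of equal tiles with random phase is an example. The limiting drift then jumps when a box edge crosses a seam between tiles, an edge of the target, or an edge of another box.

The other two algorithms are scalar, with $Y_k=\pm1$ equally likely. One has a smoothed switch as its drift,

$$1+y\tanh(w/c_\mu), \tag{3}$$

and the other has the oscillating drift

$$y\cos(L_\mu w). \tag{4}$$

Their mean fields are $1$ and $0$. It will turn out that (3) may be far steeper than (4), so no bound on the Lipschitz constant can be the exact condition.

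## III. Weak Convergence Analysis

Consider the recursion in $\mathbb R^r$

$$W_{k+1}=W_k+\mu G(W_k,Y_k,U_{k+1},\mu),\qquad U_{k+1}=q(W_k,Y_k,\psi_k), \tag{5}$$

where $Y_k$ takes values in a measurable space $E$ and has law $\nu$. Put $W_\mu(t)=W_{[t/\mu]}$, and let $\mathcal F_k$ be generated by $W_0,Y_0,\dots,Y_k,\psi_0,\dots,\psi_{k-1}$. Define

$$\hat G(w,y,\mu)=\mathsf E\,G(w,y,q(w,y,\psi_0),\mu),\qquad \overline G(w,\mu)=\int\hat G(w,y,\mu)\,\nu(dy),\qquad g=\hat G-\overline G .$$

Throughout, functions are measurable for each $\mu$, these integrals exist, and $\overline G$ is bounded on each ball uniformly in $\mu$. All hypotheses concern small $\mu$ only. The assumptions of [1] are as follows.

**A1)** The variables $\hat G(W_k,Y_k,\mu)$ are uniformly integrable over $k$ and $\mu$.

**A2)** For every $t$, $\ \mu^2\sum_{k<[t/\mu]}\mathsf E|G(W_k,Y_k,U_{k+1},\mu)-\hat G(W_k,Y_k,\mu)|^2\to0$.

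**A3)** $W_0\to w_0\in\mathbb R^r$ in probability.

**A4)** $\{Y_k\}$ is stationary and ergodic, the $\psi_k$ are i.i.d., and $\psi_k$ is independent of $\mathcal F_k$.

**A5)** $E$ is a metric space, and $\hat G(\cdot,\cdot,\mu)$ tends uniformly to a bounded continuous function $\tilde G$.

We keep A1–A4 and replace A5. Call $V:\mathbb R^r\to\mathbb R$ an *$(\epsilon,\lambda)$-potential* if $V$ is $\epsilon$-Lipschitz and $V(w)+\lambda|w|^2$ is convex.

**Definition:** A bounded function $f(w,\mu)$ is *asymptotically delta-convex* (ADC) if, for every ball $K$ and every $\epsilon>0$, there is a $\lambda<\infty$ such that for each sufficiently small $\mu$ there are $(\epsilon,\lambda)$-potentials $V_1,V_2$ with

$$\sup_{w\in K}\Big|f(w,\mu)-\frac{V_1(w)-V_2(w)}{\mu}\Big|\le\epsilon. \tag{6}$$

The potentials may depend on $\mu$, but $\lambda$ may not.

Call $S$ *separable* if $S(w,y,\mu)=\sum_{i=1}^n a_i(w,\mu)u_i(y)$, with bounded coefficients $a_i$ and $\nu$-integrable $u_i$. Conditions on vector functions are imposed on each coordinate.

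**A5\*)** For every ball $K$ and every $\epsilon>0$ there are separable $S^-,S^+$ with ADC coefficients such that, for $w\in K$, $y\in E$, and small $\mu$,

$$S^-\le g\le S^+,\qquad\int(S^+-S^-)\,d\nu\le\epsilon .$$

If $E$ is finite, A5\* holds as soon as each $g(\cdot,y,\cdot)$ is ADC.

**Theorem 1:** Assume A1–A4 and A5\*. Then $\{W_\mu\}$ is relatively compact in the Skorohod topology as $\mu\to0$, and for every $T$

$$\sup_{t\le T}\Big|W_\mu(t)-W_0-\int_0^t\overline G(W_\mu(s),\mu)\,ds\Big|\to0\quad\text{in probability.} \tag{7}$$

Almost surely, every limit point $W$ is locally Lipschitz, starts at $w_0$, and satisfies $\dot W(t)\in F(W(t))$ for almost all $t$, where

$$F(w)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{\overline G(w',\mu):|w'-w|<\delta,\ \mu<\delta\}. \tag{8}$$

In particular, if $\overline G(\cdot,\mu)$ converges locally uniformly to a continuous $\overline G_0$, every limit point solves $\dot W=\overline G_0(W)$.

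The next two results make the ADC property easy to test.

**Proposition 1:**

(a) A continuous function of finitely many ADC functions is ADC.

(b) A bounded $f$ is ADC if, for each ball $K$,

$$\lim_{\eta\to0}\ \limsup_{\mu\to0}\ \sup_{w\in K,\ |w'-w|\le\eta\sqrt\mu}|f(w',\mu)-f(w,\mu)|=0 .$$

This includes bounded continuous functions of $w$ alone, and bounded functions with Lipschitz constant $O(\mu^{-1/2})$.

(c) Let $h:\mathbb R\to\mathbb R$ be continuous with finite limits at $\pm\infty$, and let $\phi$ be a difference of two Lipschitz convex functions. If $c_\mu/\mu\to\infty$, then $h(\phi(w)/c_\mu)$ is ADC.

**Proposition 2:** Let $r=1$ and let $f$ be bounded. For an interval $I$, put

$$Q_\mu(I,\epsilon)=\sup\sum_i\frac{\mu}{t_i-s_i},$$

where the supremum is over finite, possibly empty, families of nonoverlapping intervals $[s_i,t_i]\subset I$ with $|f(t_i,\mu)-f(s_i,\mu)|\ge\epsilon$. Then $f$ is ADC if and only if

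$$\lim_{\delta\to0}\limsup_{\mu\to0}Q_\mu([w-\delta,w+\delta],\epsilon)=0\quad\text{for all }w\text{ and all }\epsilon>0. \tag{9}$$

The exact criterion uses a compactness assumption, which requires no regularity of the coefficients in $w$.

**A6)** For every ball $K$ and every $\epsilon>0$ there are a separable $S$ with bounded $u_i$, and a function $e(y)$ with $\int e\,d\nu\le\epsilon$, such that $|g-S|\le e$ on $K\times E$ for small $\mu$.

Every bounded $g$ satisfies A6 when $E$ is countable and discrete: keep finitely many values of $y$. The same argument, with small cells in place of points, applies when $E$ is a separable metric space and the functions $g(w,\cdot,\mu)$ are equicontinuous.

For $m\ge1$ and a measurable rectangle $B=B_0\times\dots\times B_{m-1}\subset E^m$, define the *pattern covariance*

$$\Gamma_B(w,\mu)=\mathsf E\big[g(w,Y_m,\mu)\,I_B(Y_0,\dots,Y_{m-1})\big].$$

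Say that an algorithm *carries* $g$ if its fluctuation is $g$, or if it has one additional coordinate $v$ and its fluctuation is $(g(w,y,\mu),0)$.

**Theorem 2:** Fix a stationary ergodic $\{Y_k\}$. Let $g$ be bounded, with $\int g\,d\nu=0$, and assume A6. The following are equivalent.

(i) Every pattern covariance $\Gamma_B$ is ADC.

(ii) The conclusions of Theorem 1 hold for every algorithm (5) that carries $g$, satisfies A1–A4, and has $(W_0,\{\psi_k\})$ independent of $\{Y_k\}$.

If (i) fails, then even without A6 there is such an algorithm that violates (7), has bounded $\hat G$, and satisfies $|v_k|\le\mu^2$.

**Remarks**

1) For i.i.d. disturbances all $\Gamma_B$ vanish. For an irreducible finite Markov chain with transition matrix $P$, condition (i) says that $\sum_{y'}P(y,y')g(w,y',\mu)$ is ADC for each $y$.

2) By (6), an ADC function that does not depend on $\mu$ is continuous. The gain over continuity is thus specific to μ-dependent algorithms.

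3) A failure of (7) can be turned into a failure of the inclusion. Append a coordinate that accumulates $\mu$ times the offending component of $g(W_k,Y_k,\mu)$. Its mean field is zero, but it is not constant in every limit.

The first corollary shows that Theorem 1 contains the theorem of [1].

**Corollary 1:** A5 implies A5\* and A6. More generally, A5\* holds if for each $w$ and $\epsilon>0$ there are $\delta>0$ and integrable $u^\pm$ such that $\int(u^+-u^-)\,d\nu\le\epsilon$ and

$$u^-\le\hat G(w',\cdot,\mu)\le u^+\quad\text{whenever }|w'-w|<\delta,\ \mu<\delta. \tag{10}$$

The second shows that A5\* cannot be weakened when only the marginal law of the disturbance is known.

**Corollary 2:** Let $g$ be bounded, with $\int g\,d\nu=0$, and assume A6. The following are equivalent.

(i) A5\* holds.

(ii) $\int_B g(w,y,\mu)\,\nu(dy)$ is ADC for every measurable $B\subset E$.

(iii) Relation (7) holds for every algorithm that carries $g$ and satisfies A1–A4, for every stationary ergodic disturbance with marginal $\nu$.

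## IV. Examples and Applications

### A. A Smoothed Switch

Consider any algorithm with drift (3) that satisfies A2–A4, where $c_\mu\to0$. If $c_\mu/\mu\to\infty$, Proposition 1(c) and Theorem 1 give $W_\mu(t)\to w_0+t$.

Assumption A5 fails here, and so does (10). Convexifying the limiting drift for each $y$ before averaging gives the velocity set $[0,2]$ at the origin. That inclusion would allow the trajectory to stop there forever.

The condition on the width is exact. If $c_\mu/\mu$ is bounded along a sequence, the single interval $[0,c_\mu]$ violates (9). Unless $\{Y_k\}$ is i.i.d., some $\mathsf E[Y_mI_B(Y_0,\dots,Y_{m-1})]$ is nonzero, so some $\Gamma_B$ is a nonzero multiple of $\tanh(w/c_\mu)$. Theorem 2 then supplies an algorithm that carries this fluctuation and violates (7).

### B. The Critical Lipschitz Constant

Suppose that $g$ is bounded, satisfies A6, and has Lipschitz constant $L_\mu$ in $w$. If $L_\mu=O(\mu^{-1/2})$, Theorem 1 applies, by Proposition 1(b) and Corollary 2. No larger order suffices, even for a scalar algorithm with zero mean field.

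Indeed, suppose $\mu L_\mu^2\to\infty$ along a sequence, and work along that sequence. Let $\{Y_k\}$ be a symmetric Markov chain on $\{-1,1\}$ with $\mathsf EY_0Y_1=\rho\in(0,1)$. Obtain $W_{k+1}$ by rounding

$$W_k+\mu Y_k\cos(L_\mu W_k)$$

randomly, and without bias, to one of the two adjacent points of the lattice $\{x:\cos(L_\mu x)=Y_k\}$.

The drift is (4). Each rounding has variance at most $\pi^2/L_\mu^2$, so A2 holds. However, $\hat G(W_k,Y_k,\mu)=Y_{k-1}Y_k$ for $k\ge1$. By the ergodic theorem, $W_\mu(t)\to w_0+\rho t$, whereas the averaged ODE is $\dot W=0$.

### C. Kiefer–Wolfowitz Covering with Correlated Samples

In (2), $\chi_{il}^+-\chi_{il}^-$ is almost everywhere the difference of the indicators of two strips of width $2c_\mu$. Hence $\hat G$ is bounded and $\mathsf E|G|^2=O(1/c_\mu)$. Thus A1 and A2 hold when $c_\mu/\mu\to\infty$.

For an arbitrary Borel target, $\hat G$ has Lipschitz constant $O(1/c_\mu)$, because translating a box by $z$ changes its indicator by $O(|z|)$ in $L^1$. Theorem 1 therefore applies when $c_\mu=\sqrt\mu$, the choice made in [1].

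For a finite union of rectangles, it applies whenever $c_\mu/\mu\to\infty$. In that case each coordinate of $\hat G$ is a linear combination of terms $\operatorname{area}(R\cap\text{strip})/(2c_\mu)$, where $R$ is the intersection of a tile with a box or with a target rectangle. Such a term is a bounded continuous function of $w$, namely the transverse overlap, multiplied by

$$\Big[h\Big(\frac{\beta-t}{c_\mu}\Big)-h\Big(\frac{\alpha-t}{c_\mu}\Big)\Big]_+,\qquad h(x)=\min\{1,(x+1)_+/2\}.$$

Here $t$ is the position of the box edge, $\alpha$ is the maximum of two lower endpoints, and $\beta$ is the minimum of two upper endpoints. These endpoints and $t$ are affine in $w$, so the term is ADC by Proposition 1.

In both cases the mean field equals that of independent uniform sampling. The limiting inclusion (8) is therefore the same for every tiling and every schedule. It holds for all time, including after edges have lined up.

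## V. Conclusion

The continuity hypothesis of [1] can be replaced by asymptotic delta-convexity of the fluctuation. For bounded fluctuations satisfying A6, and so for all bounded fluctuations on countable alphabets, Theorem 2 settles which ones always average out.

Three questions are left open: an exact criterion without A6, an exact criterion when the mean field is also prescribed, and an extension to disturbances whose law depends on the parameter.

## Appendix

The argument $\mu$ is often suppressed. Call a family of adapted sequences $\{X_k\}$, indexed by $\mu$, *admissible* if $X_0$ converges in probability to a constant and

$$X_{k+1}-X_k=\mu b_k+\xi_k,$$

where $b_k$ is $\mathcal F_k$-measurable, $\mathsf E|b_k|\le C$ for all $k$ and $\mu$, $\mathsf E[\xi_k|\mathcal F_k]=0$, and, for every $T$,

$$\Sigma_\mu:=\sum_{k<N}\mathsf E|\xi_k|^2\to0,\qquad N=[T/\mu].$$

Under A1–A4, $\{W_k\}$ is admissible. Doob's inequality gives

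$$R:=\mathsf E\max_{k\le N}|X_k-X_0|\le CT+2\sqrt{\Sigma_\mu}. \tag{11}$$

In particular, for small $\mu$, an admissible family stays in a large ball up to time $N$ with probability close to one.

Say that $f$ *varies slowly* along $\{X_k\}$ if, for every $T$,

$$\mu\sum_{k<N}\mathsf E|f(X_{k+1})-f(X_k)|\to0 .$$

**Lemma 1:** An ADC function varies slowly along every admissible family.

*Proof:* Let $M=\sup|f|$. Fix a ball $K$, let $\tau$ be the first $k$ with $X_k\notin K$, and write

$$D_kh=I_{\{k<\tau\}}\mathsf E[h(X_{k+1})-h(X_k)\,|\,\mathcal F_k].$$

If $V$ is an $(\epsilon,\lambda)$-potential, Jensen's inequality for $V+\lambda|\cdot|^2$ and the Lipschitz bound give

$$D_kV\ge-\epsilon\mu|b_k|-\lambda\mathsf E[|\xi_k|^2|\mathcal F_k].$$

Also, $\sum_{k<N}\mathsf ED_kV=\mathsf E[V(X_{N\wedge\tau})-V(X_0)]\le\epsilon R$. Since $|x|=x+2x_-$,

$$\sum_{k<N}\mathsf E|D_kV|\le\epsilon R+2\epsilon CT+2\lambda\Sigma_\mu .$$

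Take $V_1,V_2$ from (6), and put $h=\mu f-V_1+V_2$. A step within $K$ changes $h$ by at most $2\epsilon\mu$. The exit step changes it by at most $2M\mu+2\epsilon|X_\tau-X_{\tau-1}|$. Consequently,

$$\mu\sum_{k<N}\mathsf E|D_kf|\le6\epsilon R+4\epsilon CT+4\lambda\Sigma_\mu+2\epsilon T+2M\mu .$$

Letting $\mu\to0$ and then $\epsilon\to0$ shows that the left side tends to zero.

With $f_k=f(X_k)$, we have $(f_{k+1}-f_k)^2=f_{k+1}^2-f_k^2-2f_k(f_{k+1}-f_k)$. Hence

$$\mu\,\mathsf E\sum_{k<N\wedge\tau}(f_{k+1}-f_k)^2\le\mu M^2+2M\mu\sum_{k<N}\mathsf E|D_kf|\to0 .$$

The terms with $\tau\le k<N$ contribute at most $4M^2T\,\mathsf P(\tau<N)$, which is small for large $K$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 2:** Let $f$ be ADC and $\{X_k\}$ admissible. Let $\{\zeta_k\}$ be a stationary ergodic integrable sequence with mean zero, with arbitrary dependence on $\{X_k\}$. Then

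$$\mathsf E\max_{n\le N}\Big|\mu\sum_{k<n}f(X_k)\zeta_k\Big|\to0 .$$

*Proof:* Replacing $\zeta_k$ by a centered truncation $\zeta'_k$ changes the expression by at most $MT\,\mathsf E|\zeta_0-\zeta'_0|$. We may therefore assume $|\zeta_k|\le a$.

Divide time into blocks of length $\ell$, and replace $f(X_k)$ by its value at the start of the block. The expression is at most

$$a\ell\mu\sum_{k<N}\mathsf E|f(X_{k+1})-f(X_k)|+a\ell M\mu+MT\,\mathsf E\Big|\frac1\ell\sum_{k<\ell}\zeta_k\Big| .$$

Let $\mu\to0$, using Lemma 1, and then let $\ell\to\infty$, using the mean ergodic theorem. □

For the converse, define an *$n$-round plan* from $x$ to be a random sequence

$$x=X_0,\ X_0',\ X_1,\ X_1',\ \dots,\ X_n$$

with finitely many possible values and the following two properties:

- Given the points up to $X_j$, the point $X_j'$ has mean $X_j$.
- The point $X_{j+1}$ is determined by the preceding points, and $|X_{j+1}-X_j'|\le\mu$.

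Let $d_j$ be the conditional mean of $f(X_j')-f(X_j)$ given the points up to $X_j$.

**Lemma 3:** Suppose that $f$ is bounded and not ADC. Then there are $\eta>0$, a sequence $\mu\to0$, and plans with $H=\lceil1/\mu\rceil$ rounds and convergent starting points, such that

$$\sum_{j<H}\mathsf E|X_j'-X_j|^2\to0,\qquad\mu\sum_{j<H}\mathsf E|d_j|\ge\eta. \tag{12}$$

Consequently, a bounded function is ADC if and only if it varies slowly along every admissible family.

*Proof:* Choose $K$ and $\epsilon$ such that, for every $\lambda$, no pair of $(\epsilon,\lambda)$-potentials satisfies (6) for certain arbitrarily small $\mu$. Put $\eta=\epsilon/2$ and $M=\sup|f|$. For fixed $\lambda>0$ and $\mu\le1$, define

$$J_n(x)=\sup\ \mathsf E\sum_{j<n}\big(\mu I_K(X_j)|d_j|-\lambda|X_j'-X_j|^2\big),$$

the supremum being over $n$-round plans from $x$. Then $0\le J_n\le2M\mu n$.

We claim that if $\mu$ is small, depending on $\lambda$, and $J_H\le\eta$ everywhere, then (6) can be satisfied.

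Let $\xi$ denote any centered random vector with finitely many values. Placing one round in front of nearly optimal plans gives

$$J_{n+1}(x)\ge\mu I_K(x)|\mathsf Ef(x+\xi)-f(x)|-\lambda\mathsf E|\xi|^2+\mathsf EJ_n(x+\xi),$$

and also $J_{n+1}(x)\ge J_n(x')$ whenever $|x-x'|\le\mu$. Put $V=-H^{-1}\sum_{n<H}J_n$. Average both inequalities over $n<H$, and use $J_0=0$ and $J_H/H\le\eta\mu$. The first becomes

$$V(x)+\mu I_K(x)|\mathsf Ef(x+\xi)-f(x)|\le\mathsf EV(x+\xi)+\lambda\mathsf E|\xi|^2+\eta\mu. \tag{13}$$

The second, applied in steps along a segment, gives

$$|V(x)-V(x')|\le\eta(|x-x'|+\mu)\quad\text{for all }x,x'. \tag{14}$$

For $h=V$ and for $h=V+\mu f$, set

$$h^*(x)=\inf_\xi\mathsf E[h(x+\xi)+\lambda|\xi|^2].$$

This is finite because $h$ is bounded, and $h^*+\lambda|\cdot|^2$ is the convex envelope of $h+\lambda|\cdot|^2$. By (13),

$$h-\eta\mu\le h^*\le h\quad\text{on }K. \tag{15}$$

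By (14), $|h^*(x)-h^*(x')|\le\eta|x-x'|+\delta$, where $\delta=(\eta+2M)\mu$.

The function $h^*$ is locally Lipschitz. Where it has gradient $p$, convexity gives $h^*(x+z)\ge h^*(x)+p\cdot z-\lambda|z|^2$. Taking $z$ in the direction of $p$, with $|z|=\sqrt{\delta/\lambda}$, yields

$$|p|\le\eta+2\sqrt{\lambda\delta}.$$

This is at most $\epsilon$ for small $\mu$. Thus $V_1=(V+\mu f)^*$ and $V_2=V^*$ are $(\epsilon,\lambda)$-potentials, and (15) gives (6). This proves the claim.

It follows that there are $\lambda\to\infty$, $\mu\downarrow0$, and $H$-round plans whose payoff exceeds $\eta$. Since $\mu H\le2$, the first term of the payoff is at most $4M\,\mathsf P(\text{some }X_j\in K)$. Hence

$$\sum_{j<H}\mathsf E|X_j'-X_j|^2\le4M/\lambda,\qquad\mathsf P(\text{some }X_j\in K)\ge\eta/(4M),$$

and (12) follows. By Doob's inequality, $\mathsf E\max_j|X_j-X_0|$ is bounded. Markov's inequality then bounds the distance from $X_0$ to $K$, so the starting points converge along a subsequence.

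Finally, the interleaved sequence $X_0,X_0',X_1,\dots$, held constant after its end, is admissible. (Use constant sequences for the remaining values of $\mu$.) By (12), $f$ does not vary slowly along it. Together with Lemma 1, this proves the last assertion. □

**Proof of Theorem 1:** By A2 and Doob's inequality, the martingale part of $W_\mu$ tends to zero uniformly on $[0,T]$ in probability. For any $a>0$, the drift part changes between times $s,t\le T$ by at most

$$a(|t-s|+\mu)+\mu\sum_{k<N}|b_k|I_{\{|b_k|>a\}},\qquad b_k=\hat G(W_k,Y_k,\mu).$$

By A1, the last term has uniformly small mean when $a$ is large. With A3, this gives relative compactness and continuity of all limit points.

By (1), (11), and the local boundedness of $\overline G$, relation (7) is equivalent under A1–A4 to

$$\max_{n\le N}\Big|\mu\sum_{k<n}g(W_k,Y_k)\Big|\to0\quad\text{in probability.} \tag{16}$$

Consider one coordinate of $g$, and take $S^-$ and $S^+=\sum_ia_iu_i$ from A5\*. On $K$ we have $\int S^-d\nu\le0$, so $\int S^+d\nu\le\epsilon$. Therefore, while $W_k\in K$,

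$$g(W_k,Y_k)\le\epsilon+\sum_ia_i(W_k)\Big(u_i(Y_k)-\int u_i\,d\nu\Big).$$

The function $S^-$ gives a corresponding lower bound. On the event that $W_0,\dots,W_N\in K$, Lemma 2 bounds the maximum in (16) by $\epsilon T$ plus a term tending to zero in probability. Since $\epsilon$ and $K$ are arbitrary, (16) and (7) follow.

Now let $W$ be a limit point. By the Skorohod representation, and after passing to a subsequence, we may assume that $W_\mu\to W$ locally uniformly and that the error in (7) tends to zero for every $T$, almost surely. Thus

$$W(t+h)-W(t)=\lim\int_t^{t+h}\overline G(W_\mu(s),\mu)\,ds .$$

It follows that $W$ is locally Lipschitz. For fixed $t$ and $\delta$, and small $h>0$, the quotient $(W(t+h)-W(t))/h$ belongs to the closed convex hull in (8) with $w=W(t)$. Hence $\dot W(t)\in F(W(t))$ wherever the derivative exists. In the last case of the theorem, $F(w)=\{\overline G_0(w)\}$. □

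**Proof of Theorem 2, sufficiency:** It is enough to prove (16) for one coordinate of $g$. Any additional coordinate $v$ can be ignored, since the first $r$ coordinates form an admissible family.

Fix $K$ and $\epsilon$. Take $S=\sum_ia_iu_i$ and $e$ from A6, and put

$$\alpha=1+\sum_i\sup|a_i|,\qquad p_{ik}=\mathsf E[u_i(Y_k)\,|\,Y_0,\dots,Y_{k-1}].$$

For $k\ge m$, stationarity and orthogonality give

$$\mathsf E\big|p_{ik}-\mathsf E[u_i(Y_k)\,|\,Y_{k-m},\dots,Y_{k-1}]\big|^2=\mathsf Ep_{ik}^2-\mathsf Ep_{im}^2 .$$

So the bounded sequence $\mathsf Ep_{ik}^2$ is nondecreasing. Fix $m\ge1$ such that the right side is at most $(\epsilon/\alpha)^2$ for all $i$ and all $k\ge m$.

Linear combinations of indicators of rectangles are dense in $L^2$. We can therefore partition $E^m$ into finitely many rectangles $B$ so that each $p_{im}$ is within $\epsilon/\alpha$, in $L^2$, of its conditional mean given the cell containing $(Y_0,\dots,Y_{m-1})$. Discard cells of probability zero. For $k\ge m$ and integrable $u$, define

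$$\zeta_{Bk}=\frac{I_B(Y_{k-m},\dots,Y_{k-1})}{\mathsf P((Y_0,\dots,Y_{m-1})\in B)},\qquad\Pi_ku=\sum_B\zeta_{Bk}\,\mathsf E[u(Y_m)I_B(Y_0,\dots,Y_{m-1})].$$

The map $\Pi_k$ is linear and positive, $\mathsf E\,\Pi_ku=\int u\,d\nu$, and $\mathsf E|p_{ik}-\Pi_ku_i|\le2\epsilon/\alpha$. Since $\sum_B\Gamma_B=\int g\,d\nu=0$,

$$\Pi_kg(w,\cdot)=\sum_B\Gamma_B(w)(\zeta_{Bk}-1).$$

Consequently, when $W_k\in K$,

$$g(W_k,Y_k)=\sum_ia_i(W_k)\big(u_i(Y_k)-p_{ik}\big)+\sum_B\Gamma_B(W_k)(\zeta_{Bk}-1)+r_k, \tag{17}$$

where

$$|r_k|\le e(Y_k)+\sum_i\sup|a_i|\,|p_{ik}-\Pi_ku_i|+\Pi_ke .$$

The last bound has mean at most $4\epsilon$.

Let $\mathcal G_k$ be generated by $W_0$, all the $\psi_j$, and $Y_0,\dots,Y_{k-1}$. Then $W_k$ is $\mathcal G_k$-measurable, and independence gives $\mathsf E[u_i(Y_k)|\mathcal G_k]=p_{ik}$. The first sum in (17) is therefore a bounded martingale difference, and its contribution to (16) is $O(\sqrt\mu)$ in $L^2$.

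The contribution of the second sum vanishes by Lemma 2, applied from time $m$ onward. The first $m$ steps contribute $O(\mu)$. Letting $\epsilon\to0$ and enlarging $K$ proves (16).

**Proof of Theorem 2, necessity:** Let $M=\sup|g|$. Suppose that a coordinate $\gamma$ of $g$ has a pattern covariance $f$, associated with a rectangle $B\subset E^m$, that is not ADC. Take $\eta$ and the plans of Lemma 3, independent of $\{Y_k\}$. We construct the algorithm in three steps.

*Step 1: Timing the moves.* Let $\ell=m+2$. Round $j$ is carried out during the times $j\ell,\dots,j\ell+m+1$. Let $A_j$ be the event $(Y_{j\ell},\dots,Y_{j\ell+m-1})\in B$. For a sign $s=\pm1$, define

$$x^s_{j\ell+i}=\begin{cases}X_j', & i=m+1,\\ X_j', & i=m,\ A_j\text{ occurs, and }sd_j>0,\\ X_j, & \text{otherwise},\end{cases}$$

and put $x_k^s=X_H$ for $k\ge H\ell$. The disturbances decide only whether the move to $X_j'$ is made one step early.

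Let $Z^s=\mu\sum_{k<H\ell}\gamma(x_k^s,Y_k)$. The two sequences differ only at the times $j\ell+m$. By independence and stationarity,

$$\begin{aligned}\mathsf E[Z^+-Z^-]&=\mu\sum_{j<H}\mathsf E\Big[\operatorname{sgn}(d_j)I_{A_j}\big(\gamma(X_j',Y_{j\ell+m})-\gamma(X_j,Y_{j\ell+m})\big)\Big]\\&=\mu\sum_{j<H}\mathsf E\big[\operatorname{sgn}(d_j)(f(X_j')-f(X_j))\big]=\mu\sum_{j<H}\mathsf E|d_j|\ge\eta .\end{aligned}$$

For each $\mu$ in the sequence, fix a sign with $|\mathsf EZ^s|\ge\eta/2$.

*Step 2: A finite-state description.* Let $\sigma_k$ record $k\wedge H\ell$, the points of the plan reached so far, and whether the preceding disturbances of the current round match $B$. It has finitely many values, and $x_k^s=x(\sigma_k)$ for a function $x$.

Draw $X_j'$, with the conditional law prescribed by the plan, at the step when the move to it is made. Then $\sigma_{k+1}$ is a function of $\sigma_k$, $Y_k$, and a fresh uniform variable, and the joint law in Step 1 is unchanged. The move to $X_j'$ has conditional mean zero whenever it is made, and the move to $X_{j+1}$ is determined by $\sigma_k$. Hence

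$$\mathsf E[x(\sigma_{k+1})-x(\sigma_k)\,|\,\sigma_k,Y_k]=\mu b(\sigma_k),\qquad|b|\le1,$$

with no dependence on $Y_k$.

*Step 3: An algorithm carrying $g$.* Give the states distinct codes $\kappa(\sigma)\in(0,\mu^2]$, and let $\theta=\eta/(16M\ell)$. By (12), $\eta\le4M$, so $\theta<1$. Let $\psi_k$ consist of three independent variables: the uniform variable above, a fair sign $\varepsilon_k$, and a Bernoulli variable $\iota_k$ of mean $\theta$. Starting from $(X_0,\kappa(\sigma_0))$, set

$$W_{k+1}=x(\sigma_{k+1})+\frac{\mu\iota_k}{\theta}g(W_k,Y_k),\qquad v_{k+1}=\varepsilon_k\kappa(\sigma_{k+1}).$$

Since $|v_k|$ determines $\sigma_k$, this is a recursion of the form (5) on the set of $(w,v)$ with $|v|=\kappa(\sigma)$ and $|w-x(\sigma)|\le\mu M/\theta$ for some $\sigma$. It never leaves that set, and there

$$\hat G=\Big(b(\sigma)+\frac{x(\sigma)-w}{\mu}+g(w,y),\ -\frac v\mu\Big).$$

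Off that set, put $G=(g,0)$. For $\mu$ outside the sequence, also put $G=(g,0)$, and start at the limiting initial point.

The drift is bounded uniformly in $\mu$, its fluctuation is exactly $(g,0)$, and A1, A3, and A4 hold. Along the sequence, the sum in A2 is at most

$$\sum_{j<H}\mathsf E|X_j'-X_j|^2+\frac t\mu\Big(\frac{\mu^2M^2}{\theta}+\mu^4\Big)\to0 .$$

Finally, $\mathsf P(W_k\ne x_k^s)\le\theta$ and $\mu H\ell\le2\ell$. Therefore

$$\Big|\mathsf E\,\mu\sum_{k<H\ell}\gamma(W_k,Y_k)\Big|\ge\frac\eta2-4M\ell\theta=\frac\eta4 .$$

The variable under the expectation is bounded by $2M\ell$, so it cannot tend to zero in probability. Thus (16), and with it (7), fails for $T=2\ell$. □

**Proof of Proposition 1:** For (a) and (b), we use the characterization in Lemma 3.

(a) On a compact set, a continuous $\Phi$ satisfies $|\Phi(z)-\Phi(z')|\le\epsilon+C_\epsilon|z-z'|$ for each $\epsilon>0$. So composition preserves slow variation.

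(b) For an admissible family, the Markov and Chebyshev inequalities give

$$\mu\sum_{k<N}\mathsf P(|X_{k+1}-X_k|>\eta\sqrt\mu)\le\frac{2CT\sqrt\mu}{\eta}+\frac{4\Sigma_\mu}{\eta^2}\to0 .$$

The hypothesis controls all other steps that start in $K$. By (11), the steps that start outside a large $K$ contribute little. Hence $f$ varies slowly.

(c) Approximate $h$ uniformly by a finite sum $\alpha_0+\sum_i\alpha_i(x-t_i)_+$. Write $\phi=\phi_1-\phi_2$, with $\phi_1,\phi_2$ convex and Lipschitz. Then

$$\mu\Big(\frac{\phi}{c_\mu}-t\Big)_+=\frac{\mu}{c_\mu}\max(\phi_1-tc_\mu,\phi_2)-\frac{\mu}{c_\mu}\phi_2 .$$

This is a difference of convex functions whose Lipschitz constants tend to zero. So (6) holds with $\lambda=0$. □

**Proof of Proposition 2:** Suppose that $f$ is ADC, and let $M=\sup|f|$. Apply (6) on $[w-1,w+1]$ with accuracy $\eta<\epsilon/4$, and put $\tilde f=(V_1-V_2)/\mu$. Let $I=[w-\delta,w+\delta]$, with $\delta\le1$.

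Then $\mu|\tilde f'|\le2\eta$. Since $V_i'(x)+2\lambda x$ is nondecreasing, the variation of $\mu\tilde f'$ on $I$ is at most $4\eta+16\lambda\delta$. The Cauchy–Schwarz inequality and integration by parts give

$$\frac{\epsilon^2}{4}Q_\mu(I,\epsilon)\le\mu\int_I(\tilde f')^2\le(M+\eta)(8\eta+16\lambda\delta).$$

Letting $\mu\to0$, then $\delta\to0$, and then $\eta\to0$ proves (9).

Conversely, assume (9), and fix a compact interval $K$ and $\epsilon\in(0,1)$. By compactness, there is a $\delta>0$ such that, for small $\mu$, $Q_\mu(I,\epsilon)\le\epsilon$ for all intervals $I\subset K$ of length at most $3\delta$. In particular, the values of $f$ at points of $K$ within $\mu$ of each other differ by less than $\epsilon$.

Let $x_0$ be the left endpoint of $K$. Let $x_{i+1}$ be the first of the points $x_i+\mu,x_i+2\mu,\dots$ in $K$ at which $|f-f(x_i)|\ge\epsilon$, as long as there is one. Then $|f(x_{i+1})-f(x_i)|\le2\epsilon$. Let $\tilde f$ interpolate $f$ linearly at these points and be constant beyond them. Then $|f-\tilde f|\le4\epsilon$ on $K$.

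Consider the pieces $[x_i,x_{i+1}]$ that meet a given interval of length $\delta$. Those of length at most $\delta$ lie in a subinterval of $K$ of length at most $3\delta$, and there are at most four others. Summing over all these pieces gives, for small $\mu$,

$$\sum_i\frac{\mu}{x_{i+1}-x_i}\le\epsilon+\frac{4\mu}{\delta}\le2\epsilon .$$

It follows that $|\mu\tilde f'|\le4\epsilon$, and that the measure $\omega=|\mu\tilde f''|$ gives mass at most $8\epsilon$ to each interval of length $\delta$. Define $V_2$ by

$$V_2'(x)=\int_{(x-\delta,x]}\Big(1-\frac{x-z}{\delta}\Big)\omega(dz).$$

Then $0\le V_2'\le8\epsilon$, and $V_2''\ge\omega-8\epsilon/\delta$ in the sense of distributions. Hence $V_2$ and $V_1=V_2+\mu\tilde f$ are $(12\epsilon,4\epsilon/\delta)$-potentials. Since $\epsilon$ is arbitrary, $f$ is ADC. □

**Proof of Corollary 1:** Assume (10). Cover the closed ball $K$ by finitely many of the neighborhoods in (10), with bounds $u_i^\pm$. Take a subordinate continuous partition of unity $\{a_i\}$ on $K$. The $a_i$ are ADC by Proposition 1(b), and

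$$S^\pm=\sum_ia_i(w)\Big(u_i^\pm(y)-\int u_i^\mp\,d\nu\Big)$$

satisfy A5\* with $2\epsilon$ in place of $\epsilon$.

Under A5, take for $u^\pm$ the supremum and infimum of $\tilde G(w',y)$ over $|w'-w|<\delta$, shifted by $\pm\epsilon/4$. Bounded convergence and uniform convergence give (10) for small $\delta$.

For A6, let $\tilde g=\tilde G-\int\tilde G\,d\nu$. Take a partition of unity subordinate to balls of radius $\delta$ about points $w_i\in K$, and put

$$S=\sum_ia_i(w)\tilde g(w_i,y),\qquad e(y)=\frac\epsilon2+\sup_{w,w'\in K,\ |w-w'|<\delta}|\tilde g(w,y)-\tilde g(w',y)| .$$

Then $|g-S|\le e$ on $K\times E$ for small $\mu$, and $\int e\,d\nu\le\epsilon$ for small $\delta$. □

**Proof of Corollary 2:** A potential in $w$ is also a potential in $(w,v)$. So (i) implies (iii) by Theorem 1.

Assume (iii). Let $Y_{k+1}$ equal $Y_k$ with probability $1/2$, and otherwise be a fresh sample from $\nu$. Started from $\nu$, this sequence is stationary and ergodic, and for $m=1$ it has $\Gamma_B=\frac12\int_Bg\,d\nu$. Theorem 2 gives (ii).

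Assume (ii), and take $S$ and $e$ from A6. Partition $E$ into finitely many sets $E_j$ on which $S(w,\cdot,\mu)$ oscillates by at most $\epsilon$, for all $w$ and $\mu$. Let $g_j(w,\mu)$ and $e_j$ be the $\nu$-averages of $g$ and $e$ over $E_j$. On null cells, put $g_j=0$ and $e_j=\sup|g|$.

Each $g_j$ is ADC, and $|g-g_j|\le e+e_j+\epsilon$ on $K\times E_j$. Thus

$$S^\pm=\sum_jg_jI_{E_j}\pm\Big(e+\sum_je_jI_{E_j}+\epsilon\Big)$$

satisfy A5\* with $6\epsilon$ in place of $\epsilon$. □
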